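\documentclass[11pt,a4paper,twoside]{article}
\usepackage[hscale=0.8,vscale=0.7]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Rem}{Remark}[section]

\title{Processes with stationary increments: regularity from the dyadic coefficients of an arbitrary compactly supported wavelet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\psi\in L^2(\R)$ be a nonzero function with support in $[0,1]$ and mean zero. Its dyadic dilates and translates need not form a frame, and they can all be orthogonal to a rough function. We show that they nevertheless satisfy a local lower frame inequality in probability, for every process with stationary increments and locally square integrable paths. The probability of losing a factor $\eps$ is at most $C\eps^\gamma$, where $C$ and $\gamma>0$ depend only on $\psi$. It follows that the wavelet coefficients almost surely characterize local membership in the Besov space $B^s_{p,q}$ when $(1/p-1/2)_+<s<N$, where $N$ is the number of vanishing moments of $\psi$. For locally H\"older paths they also give the increasing multifractal spectrum. For continuous self-similar processes whose modulus of continuity has an exponent in $(0,1)$, the largest coefficient at a single scale estimates this exponent consistently. For random fields, we find the necessary and sufficient condition on $\psi$ for the Besov characterization.
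\end{abstract}

\section{Introduction and statement of the main results}

Let $\{X(t)\}_{t\in\R}$ be a real-valued measurable process with locally square integrable paths. We assume throughout that it has stationary increments: for each $\tau\in\R$, the processes $X(\tau+\cdot)-X(\tau)$ and $X-X(0)$ have the same law. No moment, mixing or ergodicity condition is imposed. To the dyadic interval $I_{j,k}=[k2^{-j},(k+1)2^{-j}]$ we attach the wavelet coefficient
\begin{equation}\label{djk}
d_{j,k}=2^j\int_\R X(t)\psi(2^jt-k)\,dt,
\end{equation}
and we put $D_j=\max_{0\le k<2^j}|d_{j,k}|$. Our only assumption on the wavelet is the following: {\em $\psi$ is a nonzero real-valued function of $L^2(\R)$, it vanishes outside $[0,1]$, and $\int\psi=0$.} We denote by $N\ge1$ the least integer such that $\int t^N\psi(t)\,dt\ne0$. It exists because polynomials are dense in $L^2(0,1)$.

Ayache and Hamonier \cite{AH} studied the case where $X$ is the linear fractional stable motion (lfsm) with parameters $\al\in(1,2)$ and $H\in(1/\al,1)$, and $\psi$ is continuous with $N\ge2$. They proved that $-j^{-1}\log_2D_j$ converges almost surely to $H-1/\al$, the critical uniform H\"older exponent of the paths \cite{Tak}. This gives an estimator of $\al$ when $H$ is known; see \cite{AH2} for a multifractional version. They pointed out the main difficulty. Regular paths have small coefficients, but when $\psi$ does not generate a basis there is no evident reason why rough paths should have large ones. They overcame it by means of the independent increments of the noise which drives lfsm.

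The classical theory does not cover this situation. The characterizations of H\"older and Besov spaces \cite{Mey,FJ}, of pointwise exponents \cite{Jaf,pL} and of uniform irregularity \cite{CN} use regular bases or frames. Tauberian theorems \cite{Sha,BPT} allow general analyzing functions, but they use all real translations at each scale. Discretization theorems \cite{FG} require some regularity and a grid which is sufficiently dense for the given $\psi$. In fact, for a general $\psi$ and a deterministic function, roughness does not imply large coefficients (Proposition~\ref{prop:ex} below).

We show that stationarity of the increments is enough to restore this implication, in a quantitative form. For an interval $I$ and $f\in L^2(I)$, let
$$
\osc_2(f,I)=\inf_{\deg P<N}\Big(\frac1{|I|}\int_I|f-P|^2\Big)^{1/2},\qquad
\osc_\infty(f,I)=\inf_{\deg P<N}\|f-P\|_{L^\infty(I)},
$$
where $P$ runs over polynomials. Let $d^\tau_{j,k}(f)=\int f(\tau+2^{-j}(k+y))\psi(y)\,dy$ be the coefficients of $f$ on the dyadic grid shifted by $\tau$, and let
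$$
\Lambda_2^\tau(f,I)=\Big(\frac1{|I|}\sum_{\tau+I_{j,k}\subseteq I}2^{-j}|d^\tau_{j,k}(f)|^2\Big)^{1/2},\qquad
\Lambda_\infty^\tau(f,I)=\sup_{\tau+I_{j,k}\subseteq I}|d^\tau_{j,k}(f)|.
$$
These are the $2$-leaders and the leaders of \cite{pL,Jaf}. We omit $\tau$ when it is $0$. A local lower frame inequality would bound $\Lambda_2$ from below by a multiple of $\osc_2$. Our substitute for it rests on the following ideas.
\begin{itemize}
\item By stationarity, one may fix the path and shift the grid at random. Random shifts of dyadic grids are a familiar tool in harmonic analysis \cite{GJ,NTV}.
\item Every $\psi$ has a reproducing formula with compactly supported kernels, which we build in the spirit of \cite{Ry}. It shows that the $L^1$ and $L^2$ norms of $\tau\mapsto\Lambda^\tau_2$ are both comparable to $\osc_2$. The frame inequality therefore holds with probability bounded from below.
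\item We cut the scales into blocks, adapted to the path, over each of which the modulus of smoothness drops by a fixed factor. Each block gives a new chance of seeing the oscillation. These chances depend mostly on different binary digits of $\tau$, so that $n$ successive failures have a probability exponentially small in $n$.
\end{itemize}
This leads to our main result. We write $3I$ for the interval with the same centre as $I$ and three times its length.

\begin{Theo}\label{th:main}
There are constants $C,\gamma>0$, depending only on $\psi$, such that the following holds for all $\eps>0$.
\begin{itemize}
\item[(i)] Let $I$ be any interval of length $2^{-j}$, $j\in\Z$, let $f\in L^2(I)$, and let $\tau$ be uniform on $[0,2^{-j}]$. Then
$$
\PR\big(\Lambda_2^\tau(f,I)<\eps\,\osc_2(f,I)\big)\le C\eps^\gamma
\qquad\text{and}\qquad
\E\,\Lambda_2^\tau(f,I)^2\le C\,\osc_2(f,I)^2.
$$
\item[(ii)] For every process $X$ as above and every dyadic interval $I$,
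$$
\PR\big(\Lambda_2(X,3I)<\eps\,\osc_2(X,I)\big)\le C\eps^\gamma.
$$
\end{itemize}
\end{Theo}

A first consequence is an exact description of Besov regularity. For a compact interval $J$, let
$$
D_{j,p}(J)=\Big(2^{-j}\sum_{k:\,I_{j,k}\subseteq J}|d_{j,k}|^p\Big)^{1/p},
$$
with the usual modification when $p=\infty$.

\begin{Theo}\label{th:besov}
Let $p,q\in(0,\infty]$ and $(1/p-1/2)_+<s<N$. Almost surely, for every open set $U$,
\begin{equation}\label{eq:equiv}
X\in B^s_{p,q,\mathrm{loc}}(U)\iff \big(2^{js}D_{j,p}(J)\big)_{j\ge0}\in\ell^q\ \text{ for all compact intervals }J\subset U.
\end{equation}
\end{Theo}

The case $p=q=\infty$ is that of H\"older spaces. In particular, for $s\in(0,1)$, almost every path which fails to be $s$-H\"older on some compact subinterval of $(0,1)$ satisfies $\limsup_j2^{js}D_j=\infty$. This is the implication discussed in \cite{AH}, and it needs no special property of lfsm.

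The next result deals with all small scales, and with pointwise regularity. Let $\Omega_j(X,J)$ be the supremum of $\osc_\infty(X,I)$ over the intervals $I\subseteq J$ of length $2^{-j}$; this is a modulus of smoothness of order $N$. The pointwise H\"older exponent of a continuous path, truncated at $N$, is
$$
h_X(x)=\min\Big\{N,\ \liminf_{j\to\infty}-j^{-1}\log_2\osc_\infty\big(X,[x-2^{-j},x+2^{-j}]\big)\Big\}.
$$
We define $h_\psi(x)$ by the same formula, with $\Lambda_\infty$ in place of $\osc_\infty$.

\begin{Theo}\label{th:lead}
Assume that, on each compact interval, the paths of $X$ are H\"older continuous of some positive order.
\begin{itemize}
\item[(i)] There is $\kappa>0$, depending only on $\psi$, such that almost surely, for every compact interval $J\subset(0,1)$, every $M>0$ and all large $j$,
$$
j^{-\kappa}\big(\Omega_j(X,J)-2^{-Mj}\big)\le\sup_{l\ge j}D_l\le\|\psi\|_{1}\,\Omega_j(X,[0,1]).
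$$
Hence, if $-j^{-1}\log_2\Omega_j(X,J)$ tends almost surely to the same $h\in(0,\infty)$ for $J=[0,1]$ and for some compact $J\subset(0,1)$, then $-j^{-1}\log_2\max_{j\le l\le2j}D_l\to h$ almost surely.
\item[(ii)] Let $B\subseteq\R$ be a Borel set. Almost surely, for every open set $U$, the sets $\{x\in U:h_X(x)\in B\}$ and $\{x\in U:h_\psi(x)=h_X(x)\in B\}$ have the same Hausdorff dimension. Moreover the increasing spectra coincide: almost surely, for all open $U$ and all real $h$,
$$
\dim\{x\in U:h_\psi(x)<h\}=\dim\{x\in U:h_X(x)<h\}.
$$
\end{itemize}
\end{Theo}

The estimator in (i) uses several scales, whereas that of \cite{AH} uses only one. Self-similarity is enough to account for this difference. Let $\omega(r)$ be the supremum of $|X(t)-X(t')|$ over $t,t'\in[0,1]$ with $|t-t'|\le r$.

\begin{Theo}\label{th:ss}
Assume that $X$ is continuous and self-similar of index $H>0$. Assume also that there is a constant $h\in(0,1)$ such that, for all $\eps>0$,
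\begin{equation}\label{eq:hyp}
\PR\big(\omega(r)\notin[r^{h+\eps},r^{h-\eps}]\big)\xrightarrow[r\to0]{}0.
\end{equation}
Then $-j^{-1}\log_2D_j\to h$ in probability. The convergence is almost sure if, for all $\eps>0$, the probability in (\ref{eq:hyp}) is $O(|\log r|^{-2})$.
\end{Theo}

As an illustration, the theorem of \cite{AH} extends to the stable mixed moving averages studied in \cite{PT}. The growth in law of the maxima of their increments is known from \cite{Sam}.

\begin{Cor}\label{cor}
Let $1<\al<2$, and let $Z_\al$ be a symmetric $\al$-stable random measure with a control measure of the form $\mu(dv)\,ds$. Assume that $X(t)=\iint\{G(v,t-s)-G(v,-s)\}\,Z_\al(dv,ds)$ is nonzero and self-similar of index $H\in(1/\al,1)$. Then its continuous modification satisfies $H+j^{-1}\log_2D_j\to1/\al$ almost surely.
\end{Cor}

For fields on $\R^m$, intervals are replaced by cubes, and the normalizing factors $2^{\pm j}$ in $d_{j,k}$ and $D_{j,p}$ by $2^{\pm jm}$. A condition on $\psi$ then appears, which is automatic when $m=1$.

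\begin{Theo}\label{th:fields}
Let $\psi\in L^2(\R^m)$ be real-valued, vanish outside $[0,1]^m$, and be orthogonal to the polynomials of degree less than $N$, where $N\ge1$. Let $p,q\in(0,\infty]$ and $m(1/p-1/2)_+<s<N$. The conclusion of Theorem~\ref{th:besov} holds for all measurable fields with stationary increments and locally square integrable paths if and only if $\wh\psi$ does not vanish identically on any line through the origin.
\end{Theo}

Finally, one example shows that the random shift is needed in Theorem~\ref{th:main}, that the power $\eps^\gamma$ cannot in general be replaced by a faster than polynomial decay, and that self-similarity cannot be dropped from Theorem~\ref{th:ss}. We do not determine the best value of $\gamma$.

\begin{Prop}\label{prop:ex}
Assume that $\psi$ vanishes outside $[0,1/16]$.
\begin{itemize}
\item[(i)] There is a function $f$ with critical H\"older exponent $1/2$ on $[0,1]$ such that $d_{j,k}(f)=0$ for all $j\ge0$ and all $k$.
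\item[(ii)] There is a continuous process $X$ with stationary increments such that $\omega(r)$ is comparable to $r^{1/2}$, with non-random constants, and such that $\PR\big(\Lambda_2(X,[-1,2])<\eps\,\osc_2(X,[0,1])\big)\ge c\eps^2$ for some $c>0$ and all $\eps\in(0,1)$. Moreover, almost surely, there are infinitely many $j$ such that $D_l=0$ whenever $j\le l\le j+\frac12\log_2j$.
\end{itemize}
\end{Prop}

\section{Proofs}

The letters $c$ and $C$ denote positive constants which may change from line to line. They do not depend on the analyzed function, unless written $C_f$. We put $\wh u(\xi)=\int e^{-i\xi y}u(y)\,dy$ and
$$
T^u_af(x)=\int f(x+ay)u(y)\,dy,\qquad\text{so that}\qquad T^u_aT^v_a=T^{u*v}_a.
$$

\subsection{Proof of Theorem~\ref{th:main}}

In Part (i), the function $\tau\mapsto\Lambda_2^\tau(f,I)$ is $|I|$-periodic. After a translation and a dyadic dilation, we may thus take $I=[0,1]$ and $\tau$ uniform on $[0,1]$. If $\osc_2(f,I)=0$ there is nothing to prove. Otherwise we subtract a polynomial of degree less than $N$, so that $\|f\|_2=\osc_2(f,I)>0$.

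Let $G_l$ be equal to $T^\psi_{2^{-l}}f$ on $[0,1-2^{-l}]$ and to $0$ elsewhere. Put $x_{l,k}=\tau+k2^{-l}$ and, for $j\ge0$,
$$
S_j(\tau)=\Big(\sum_{l\ge j}2^{-l}\sum_{k\in\Z}G_l(x_{l,k})^2\Big)^{1/2},\qquad
K_j=\inf_{g\in H^N(0,1)}\big\{\|f-g\|_2+2^{-jN}\|g^{(N)}\|_2\big\},
$$
where $H^N$ is the Sobolev space. Then $S_0(\tau)=\Lambda_2^\tau(f,I)$ and $K_j\to0$. The definition of $K_j$ and Taylor's formula give
\begin{equation}\label{eq:K}
2^{-N}K_j\le K_{j+1}\le K_j,\qquad c\|f\|_2\le K_0\le\|f\|_2.
\end{equation}
Part (i) will follow from two lemmas. The second one is stated in any dimension, for later use.

\begin{Lem}\label{lem:mom}
Let $\theta=1/(2N+1)$. For $0\le j\le L$ and $|t|\le2^{-L}$,
\begin{gather}
cK_j\le\E S_j\le(\E S_j^2)^{1/2}\le CK_j,\label{eq:mom}\\
\big(\E|S_j(\tau+t)-S_j(\tau)|^2\big)^{1/2}\le CK_j^{1-\theta}K_L^\theta.\label{eq:cont}
\end{gather}
\end{Lem}

\begin{Lem}\label{lem:ren}
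Let $\tau$ be uniform on $[0,1]^m$, and let $A\ge2$ and $\theta\in(0,1)$. Let $S_0\ge S_1\ge\dots\ge0$ be measurable functions on $\R^m$ such that $S_j$ is $2^{-j}\Z^m$-periodic. Let $(K_j)$ be a positive non-increasing sequence which tends to $0$ and satisfies $K_{j+1}\ge K_j/A$. Assume that (\ref{eq:mom}) and (\ref{eq:cont}) hold with $c=1/A$ and $C=A$, for all $j\le L$ and $|t|_\infty\le2^{-L}$. Then
$$
\PR(S_0<\eps K_0)\le C'\eps^\gamma\qquad\text{for all }\eps>0,
$$
where $C'$ and $\gamma>0$ depend only on $A$, $\theta$ and $m$.
\end{Lem}

The lower bound in (\ref{eq:mom}) uses the following reproducing formula.

\begin{Lem}\label{lem:rep}
There are real $C^\infty$ functions $\phi$, $\eta$, $\zeta$, supported in $[0,4]$, such that
$$
\int\phi=1,\qquad\int\eta=0,\qquad 2\phi(2\,\cdot)-\phi=\eta*\psi,\qquad\phi^{(N)}=\zeta*\psi.
$$
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
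By the definition of $N$, we have $\psi=\Psi^{(N)}$, where $\Psi$ is supported in $[0,1]$ and $\wh\Psi(0)\ne0$. Finitely many moments of a real function $\chi\in C^\infty_c(0,1)$ can be prescribed freely. We choose them so that
$$
\wh\phi(\xi):=\wh\Psi(\xi)\wh\Psi(2\xi)\wh\chi(\xi)=1+O(\xi^{N+1})\qquad(\xi\to0).
$$
The last identity of the lemma holds with $\wh\zeta(\xi)=\wh\Psi(2\xi)\wh\chi(\xi)$. Moreover,
$$
\wh\phi(\xi/2)-\wh\phi(\xi)=\wh\Psi(\xi)\big[\wh\Psi(\xi/2)\wh\chi(\xi/2)-\wh\Psi(2\xi)\wh\chi(\xi)\big].
$$
The bracket is $O(\xi^{N+1})$, and it is the Fourier transform of a smooth function supported in $[0,3]$. It therefore equals $(i\xi)^N\wh\eta(\xi)$, where $\eta$ is smooth, is supported in $[0,3]$ and has integral zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
{\em The upper bound.} We extend $f$ to a function $F$ on $\R$ by a linear operator which is bounded from $L^2(0,1)$ to $L^2(\R)$ and from $H^N(0,1)$ to $H^N(\R)$; see \cite[Chapter VI]{Ste}. If $g$ attains $K_j$ up to a factor $2$, then (\ref{eq:K}) gives $\|g\|_{H^N}\le C2^{jN}K_j$. Extending $f-g$ and $g$ separately, we obtain
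\begin{equation}\label{eq:F}
\int_\R|\wh F(\xi)|^2\min\{1,|2^{-j}\xi|\}^{2N}d\xi\le CK_j^2\qquad(j\ge0).
\end{equation}
We also have
\begin{equation}\label{eq:sq}
\sum_{l\ge0}|\wh\psi(2^{-l}\xi)|^2\le C\min\{1,|\xi|\}^{2N}.
\end{equation}
Indeed, the terms with $|2^{-l}\xi|<1$ are controlled by $|\wh\psi(u)|\le C|u|^N$. The other points $2^{-l}\xi$ are $1$-separated, so their contribution is at most $C\|\psi\|_2^2$ by the Plancherel--P\'olya inequality. Put $W_l=T^\psi_{2^{-l}}F$, so that $G_l=W_l\mathbf 1_{[0,1-2^{-l}]}$. By Plancherel's theorem, (\ref{eq:F}) and (\ref{eq:sq}),
\begin{equation}\label{eq:W}
\E S_j^2=\sum_{l\ge j}\|G_l\|_2^2\le\sum_{l\ge j}\|W_l\|_2^2\le CK_j^2.
\end{equation}

{\em Relation (\ref{eq:cont}).} Its left-hand side is at most $\big(\sum_{l\ge j}\|G_l(\cdot+t)-G_l\|_2^2\big)^{1/2}$. Let $n\in[0,L]$ be an integer. Write $W_l=U_l+V_l$, where $U_l$ is the part of $W_l$ with frequencies $|\xi|\le2^{L-n}$. By (\ref{eq:F}), (\ref{eq:sq}) and (\ref{eq:K}),
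$$
\Big(\sum_{l\ge j}\|V_l\|_2^2\Big)^{1/2}\le CK_{L-n}\le C2^{Nn}K_L.
$$
For any interval $J$, Bernstein's inequalities give
$$
\|(U_l\mathbf 1_J)(\cdot+t)-U_l\mathbf 1_J\|_2\le|t|\,\|U_l'\|_2+\sqrt{2|t|}\,\|U_l\|_\infty\le C2^{-n/2}\|W_l\|_2.
$$
By (\ref{eq:W}), the left-hand side of (\ref{eq:cont}) is thus at most $C(2^{Nn}K_L+2^{-n/2}K_j)$. We take for $n$ the integer part of $(N+1/2)^{-1}\log_2(K_j/K_L)$, which is at most $L-j$ by (\ref{eq:K}). This proves (\ref{eq:cont}).

{\em The lower bound.} By (\ref{eq:K}) and the monotonicity of $S_j$, we may assume $j\ge4$. For $x\in(0,2/3)$ and $l\ge j$, the interval $[x,x+4\cdot2^{-l}]$ lies in $[0,1-2^{-l}]$. Lemma~\ref{lem:rep} then gives
\begin{equation}\label{eq:av}
T^\phi_{2^{-l-1}}F(x)-T^\phi_{2^{-l}}F(x)=T^\eta_{2^{-l}}G_l(x)=\E\sum_kG_l(x_{l,k})\,\eta\big(2^l(x_{l,k}-x)\big).
\end{equation}
Since $\eta$ is smooth, compactly supported and of integral zero, the functions $2^{l/2}\eta(2^l(x_{l,k}-\cdot))$ form a Bessel system \cite[Section 3.3]{Dau}. In other words, the $L^2$ norm of a linear combination of them is at most $C$ times the $\ell^2$ norm of its coefficients. The constant does not depend on $\tau$, which only translates the system. Put $g_1=T^\phi_{2^{-j}}F$. We sum (\ref{eq:av}) over $l\ge j$ and use Minkowski's inequality. Since $T^\phi_aF\to F$ in $L^2$ as $a\to0$, we get
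$$
\|f-g_1\|_{L^2(0,2/3)}\le C\,\E S_j.
$$
On $(0,2/3)$ we also have $g_1^{(N)}=(-2^j)^NT^\zeta_{2^{-j}}G_j$. The same averaging at the single scale $j$, where the supports have bounded overlap, gives $2^{-jN}\|g_1^{(N)}\|_{L^2(0,2/3)}\le C\,\E S_j$.

Replacing $f$ and $\psi$ by $f(1-\cdot)$ and $\psi(1-\cdot)$ changes $S_j(\tau)$ into $S_j(-\tau)$. We thus obtain a function $g_2$ which satisfies the same two bounds on $(1/3,1)$. In particular $\|g_1-g_2\|_{H^N(1/3,2/3)}\le C2^{jN}\E S_j$. Gluing $g_1$ and $g_2$ with a fixed smooth partition of unity shows that $K_j\le C\,\E S_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ren}]
Let $\rho\in(0,1/A)$, to be chosen later. Let $l_i$ be the least $l$ such that $K_l\le\rho^iK_0$. Then
$$
\rho^iK_0/A\le K_{l_i}\le\rho^iK_0,\qquad 0=l_0<l_1<l_2<\cdots.
$$
The binary digits of $\tau$, which take values in $\{0,1\}^m$, are independent. Let $\mathcal F_L$ be the $\sigma$-field generated by the first $L$ of them. We call block $i$ the digits with ranks in $(l_i,l_{i+1}]$. For $i\ge0$ and $k\ge1$, put
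$$
Y_i=S_{l_i}/K_{l_i},\qquad Y_{i,k}=\E\big(Y_i\mid\mathcal F_{l_{i+k}}\big).
$$
By periodicity, $Y_i$ does not depend on the first $l_i$ digits. Hence $Y_{i,k}$ depends only on the blocks $i,\dots,i+k-1$. Comparing $\tau$ with an independent uniform point of the same dyadic cube of side $2^{-L}$, we see that
$$
\E\big|S_j-\E(S_j\mid\mathcal F_L)\big|^2\le2^m\sup_{|t|_\infty\le2^{-L}}\E|S_j(\tau+t)-S_j(\tau)|^2.
$$
Therefore (\ref{eq:cont}) gives
\begin{equation}\label{eq:Y}
\E|Y_i-Y_{i,k}|^2\le C\rho^{2\theta k},
\end{equation}
with $C$ independent of $\rho$. Consider the events
$$
E_{i,1}=\{Y_{i,1}<1/(2A)\},\qquad E_{i,k}=\{|Y_{i,k}-Y_{i,k-1}|>2^{-k-1}/A\}\quad(k\ge2).
$$
We have $\E Y_{i,1}\ge1/A$ and $\E Y_{i,1}^2\le A^2$. With $\nu=1/(4A^4)$, the Paley--Zygmund inequality gives $\PR(E_{i,1})\le\pi_1:=1-\nu$. For $k\ge2$, (\ref{eq:Y}) gives $\PR(E_{i,k})\le\pi_k:=C4^k\rho^{2\theta(k-1)}$. We now fix $\rho$ so small that
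\begin{equation}\label{eq:gen}
\sum_{k\ge1}\pi_k(1+\nu)^k\le1-\nu^2/2.
\end{equation}
This is possible because the first term equals $1-\nu^2$.

Suppose that $S_0<\rho^nK_0/(4A^2)$, where $n\ge1$. Then $Y_i<1/(4A)$ for every $i<n$. Since $Y_{i,k}\to Y_i$ almost surely, for each $i<n$ at least one of the events $E_{i,k}$, $k\ge1$, occurs. Start from $i_1=0$, choose $k_1$ such that $E_{i_1,k_1}$ occurs, put $i_2=i_1+k_1$, and continue until $k_1+\dots+k_r\ge n$. For given $k_1,\dots,k_r$, the events $E_{i_1,k_1},\dots,E_{i_r,k_r}$ depend on disjoint sets of blocks, so they are independent. A union bound and (\ref{eq:gen}) yield
$$
\PR\Big(S_0<\frac{\rho^nK_0}{4A^2}\Big)\le\sum_{r\ge1}\ \sum_{k_1+\dots+k_r\ge n}\pi_{k_1}\cdots\pi_{k_r}
\le(1+\nu)^{-n}\sum_{r\ge1}(1-\nu^2/2)^r.
$$
The lemma follows, with $\gamma=\log(1+\nu)/\log(1/\rho)$.
\end{proof}

Lemmas~\ref{lem:mom} and~\ref{lem:ren}, together with (\ref{eq:K}), prove Part (i). For Part (ii) we may take $I=[0,1]$. Let $\tau$ be uniform on $[0,1]$ and independent of $X$. The process $X^\tau=X(\tau+\cdot)-X(\tau)$ has the law of $X-X(0)$. Since $\tau+I\subseteq[0,2]\subseteq\tau+3I$,
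$$
\osc_2(X^\tau,I)\le\sqrt2\,\osc_2(X,[0,2]),\qquad\Lambda_2(X^\tau,3I)\ge\sqrt{2/3}\,\Lambda_2^\tau(X,[0,2]).
$$
It remains to apply Part (i) on $[0,2]$, conditionally on $X$. Restricting the shift from $[0,2]$ to $[0,1]$ at most doubles the probability. $\Box$

\begin{Rem}\label{rem:tr}
The same argument transfers almost sure statements. Let $\mathcal P$ be a universally measurable set of paths which is invariant under the addition of constants. Suppose that, for every possible path $f$, one has $f(\tau+\cdot)\in\mathcal P$ for almost every $\tau\in[0,1]$. Then $X\in\mathcal P$ almost surely, by Fubini's theorem. From now on $\tau$ is uniform on $[0,1]$. By periodicity, Theorem~\ref{th:main}(i) holds for this $\tau$ whenever $|I|\le1$.
\end{Rem}

\subsection{Proof of Theorem~\ref{th:besov}}

Let $\mathcal I_j(J)$ be the family of the intervals $k2^{-j-1}+[0,2^{-j}]$, $k\in\Z$, which are contained in $J$. For nonnegative numbers $y_I$ indexed by these intervals, put
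$$
\|y_I\|_J=\bigg\|\Big(2^{js}\Big(2^{-j}\sum_{I\in\mathcal I_j(J)}y_I^p\Big)^{1/p}\Big)_{j\ge0}\bigg\|_{\ell^q}.
$$
We use the characterization of Besov spaces by oscillations \cite[Sections 3.5.1 and 5.2]{Tri}. For $(1/p-1/2)_+<s<N$, it says that a locally square integrable $f$ belongs to $B^s_{p,q,\mathrm{loc}}(U)$ if and only if $\|\osc_2(f,I)\|_J<\infty$ for all compact intervals $J\subset U$. We also need an elementary lemma, which requires no independence.

\begin{Lem}\label{lem:agg}
Let $(y_i)$ be a finite family of nonnegative numbers. Let $Y_i$ be nonnegative random variables with $\PR(Y_i<\eps y_i)\le\delta$ for all $i$. Then, for $p\in(0,\infty]$,
$$
\PR\big(\|Y\|_{\ell^p}<2^{-1/p}\eps\|y\|_{\ell^p}\big)\le2\delta.
$$
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{lem:agg}]
For $p=\infty$, consider an index at which $y_i$ is largest. For $p<\infty$, Markov's inequality shows that $\sum_iy_i^p\mathbf 1_{\{Y_i<\eps y_i\}}$ exceeds $\frac12\sum_iy_i^p$ with probability at most $2\delta$.
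\end{proof}

Fix $f\in L^2_{\mathrm{loc}}(\R)$. Let $D^\tau_{j,p}(J)$ be defined like $D_{j,p}(J)$, from the coefficients $d^\tau_{j,k}(f)$ such that $\tau+I_{j,k}\subseteq J$. Let $b^\tau(J)$ be the $\ell^q$ norm of $(2^{js}D^\tau_{j,p}(J))_{j\ge0}$.

We have $|d^\tau_{j,k}(f)|\le\|\psi\|_2\,\osc_2(f,\tau+I_{j,k})$, and each $\tau+I_{j,k}$ lies in an interval of $\mathcal I_{j-1}(\R)$. The implication from left to right in (\ref{eq:equiv}) therefore holds for every function and every shift.

For the converse, let $r=\min\{p,2\}$. Then
$$
\Big(2^{-j}\sum_{I\in\mathcal I_j(J)}\Lambda_2^\tau(f,I)^p\Big)^{r/p}\le C\sum_{l\ge j}\Big(2^{(l-j)(1/p-1/2)_+}D^\tau_{l,p}(J)\Big)^r.
$$
This follows from the inequalities of Minkowski and Jensen if $p\ge2$, and from $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^p}$ if $p<2$. Since $s>(1/p-1/2)_+$, the discrete Hardy inequality gives
\begin{equation}\label{eq:hardy}
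\|\Lambda_2^\tau(f,I)\|_J\le Cb^\tau(J).
\end{equation}
Let $B_n$ be the norm $\|\osc_2(f,I)\|_J$ restricted to the scales $j\le n$. We apply Theorem~\ref{th:main}(i) to each $I$, then Lemma~\ref{lem:agg} within each scale, and then Lemma~\ref{lem:agg} across the scales. In view of (\ref{eq:hardy}), we obtain
$$
\PR\big(b^\tau(J)<c\eps B_n\big)\le C\eps^\gamma\qquad\text{for all }n\text{ and }\eps.
$$
If $B_n\to\infty$, it follows that $b^\tau(J)=\infty$ almost surely. Hence, for almost every $\tau$ and all $J$ with rational endpoints, $b^\tau(J)<\infty$ implies $\|\osc_2(f,I)\|_J<\infty$. For such $\tau$, the function $f(\tau+\cdot)$ satisfies (\ref{eq:equiv}) on every open set. This is a Borel property, since it can be tested on intervals with rational endpoints. Remark~\ref{rem:tr} completes the proof. $\Box$

\subsection{Proof of Theorem~\ref{th:lead}}

The vanishing moments of $\psi$ give
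\begin{equation}\label{eq:easy}
\Lambda^\tau_\infty(f,I)\le\|\psi\|_1\,\osc_\infty(f,I).
\end{equation}
Both parts of the theorem come from the following converse.

\begin{Lem}\label{lem:lead}
Let $\kappa=2+2/\gamma$ and $M>0$. Let $f$ be H\"older continuous of order $\sigma\in(0,1]$ on a compact interval $J$. For all large $j$ and every interval $I\subseteq J$ of length $2^{-j}$,
$$
\PR\big(\osc_\infty(f,I)>j^\kappa\Lambda_\infty^\tau(f,I)+2^{-Mj}\big)\le Cj^{-2}.
$$
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{lem:lead}]
For $n\ge j$, cut $I$ into intervals of length $2^{-n}$, and let $o_n$ be the largest value of $\osc_2(f,\cdot)$ on them. Consider the best $L^2$ polynomials on such an interval and on one of its halves. By equivalence of norms on polynomials, they differ by at most $Co_n$ in the uniform norm. Telescoping, and using the continuity of $f$, we get $\osc_\infty(f,I)\le C\sum_{n\ge j}o_n$.

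Choose an integer $R>1+M/\sigma$. Since $o_n\le C_f2^{-\sigma n}$, there is a non-random interval $I'\subseteq I$, of dyadic length, such that
$$
\osc_\infty(f,I)\le CRj\,\osc_2(f,I')+C_f2^{-\sigma Rj}.
$$
Likewise $|d^\tau_{l,k}(f)|\le C_f2^{-\sigma l}$ whenever $\tau+I_{l,k}\subseteq J$, so that
$$
\Lambda_2^\tau(f,I')\le\sqrt{Rj}\,\Lambda^\tau_\infty(f,I)+C_f2^{-\sigma Rj}.
$$
Theorem~\ref{th:main}(i), applied on $I'$ with $\eps=j^{-2/\gamma}$, gives the lemma.
\end{proof}

To prove Part (i), fix a path $f$, an integer $M$, and an interval $J$ with rational endpoints. For each large $j$, apply Lemma~\ref{lem:lead} to an interval $I$ at which $\Omega_j(f,J)$ is attained. By the Borel--Cantelli lemma, for almost every $\tau$ and all large $j$,
$$
\Omega_j(f,J)\le j^\kappa\sup_{l\ge j}D^\tau_{l,\infty}(J)+2^{-Mj}.
$$
Remark~\ref{rem:tr} then shows that, almost surely, $\Omega_j(X,J)\le j^\kappa\sup_{l\ge j}D_{l,\infty}(J')+2^{-Mj}$ for large $j$, for all $M$ and all compact intervals $J,J'$ such that $J$ lies in the interior of $J'$. This is the lower bound, and (\ref{eq:easy}) is the upper bound. Under the last assumption of Part (i), we get $\sup_{l\ge j}D_l=2^{-hj+o(j)}$, while $\sup_{l>2j}D_l\le2^{-2hj+o(j)}$. The convergence of the estimator follows.

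For Part (ii), fix $f$ again, and let $h^\tau_\psi(x)$ be the exponent computed from $\Lambda^\tau_\infty(f,\cdot)$. By (\ref{eq:easy}), $h^\tau_\psi\ge h_f$ everywhere. For each fixed $x$, Lemma~\ref{lem:lead} with $M=N$ and the Borel--Cantelli lemma give $h^\tau_\psi(x)=h_f(x)$ for almost every $\tau$.

Let $U$ be an open interval with rational endpoints, let $E=\{x\in U:h_f(x)\in B\}$, and let $0<t<\dim E$. By Frostman's lemma \cite[Theorem 8.8]{Mat}, the Borel set $E$ carries a nonzero finite measure $\lambda$ such that $\lambda(I)\le|I|^t$ for all intervals $I$. By Fubini's theorem, for almost every $\tau$, this measure is carried by $E\cap\{h^\tau_\psi=h_f\}$. The latter set thus has dimension at least $t$. We let $t$ increase to $\dim E$ along a sequence. Countable stability of the dimension then gives the first assertion for $f(\tau+\cdot)$ and all open sets.

Remark~\ref{rem:tr} applies here. Indeed, if $E_f$ are the sections of a Borel subset of $C(\R)\times\R$, then Frostman's lemma expresses $\{f:\dim E_f>t\}$ as the projection of a Borel set of pairs $(f,\lambda)$. This set is therefore analytic, hence universally measurable.

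The second assertion follows for rational $h$ from the first one with $B=(-\infty,h)$, since $h_\psi\ge h_X$. It extends to all $h$ by taking increasing unions. $\Box$

\subsection{Proofs of Theorem~\ref{th:ss} and Corollary~\ref{cor}}

Self-similarity allows us to randomize the mesh of the grid as well as its origin. We write $W(a,x)=T^\psi_aX(x)$. We say that an event indexed by $a$ is {\em rare} if its probability tends to $0$ with $a$. Under the stronger assumption of the theorem, we require this probability to be $O(|\log a|^{-2})$.

\begin{Lem}\label{lem:peak}
Let $\beta>0$. Outside a rare event, there is $x\in[0,2]$ such that
$$
|W(a',x')|\ge a^{h+\beta}\qquad\text{whenever}\qquad|a'-a|+|x'-x|\le a^{1+\beta}.
$$
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{lem:peak}]
Choose $\delta\in(0,1/4)$, and then $\eps>0$, so that
\begin{equation}\label{eq:par}
2\eps<\delta\min\{h,1-h\},\qquad h+\eps+2N\delta<(1+\beta)(h-\eps).
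\end{equation}
Put $r=a^{1-\delta}$ and $R=a^{1-2\delta}$. Let $\omega^*$ be the modulus of continuity of $X$ on $[-1,3]$. By (\ref{eq:hyp}) and stationarity, outside a rare event we have $\omega(r)\ge r^{h+\eps}$, and $\omega^*(u)\le4u^{h-\eps}$ for $u\in\{R,a,a^{1+\beta}\}$. We work on this event, with $a$ small.

Let $g=T^\phi_aX$, with $\phi$ as in Lemma~\ref{lem:rep}. On $[0,2]$ we have $|g-X|\le Ca^{h-\eps}$, which is $o(r^{h+\eps})$ by (\ref{eq:par}). Hence there is $t\in[0,1]$ with $|g'(t)|\ge r^{h+\eps-1}/2$. On $I=[t,t+R]$, the interpolation inequality for intermediate derivatives reads
$$
|g'(t)|\le C\Big(R^{-1}\sup_I|g-g(t)|+R^{N-1}\sup_I|g^{(N)}|\Big).
$$
The first term on the right is at most $CR^{h-\eps-1}$, which is $o(r^{h+\eps-1})$ by (\ref{eq:par}). Moreover $g^{(N)}=(-a)^{-N}T^\zeta_aW(a,\cdot)$. Therefore some $x\in[t,t+R+4a]$ satisfies
$$
|W(a,x)|\ge ca^NR^{1-N}r^{h+\eps-1}\ge ca^{h+\eps+2N\delta}.
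$$
For $(a',x')$ as in the lemma,
$$
|W(a',x')-W(a,x)|\le\|\psi\|_1\,\omega^*(a^{1+\beta})\le Ca^{(1+\beta)(h-\eps)}.
$$
We conclude by (\ref{eq:par}) and the inequality $(1+\beta)(h-\eps)<h+\beta$.
\end{proof}

We turn to the theorem. Since $D_j\le\|\psi\|_1\,\omega(2^{-j})$, only a lower bound for $D_j$ is needed. Fix $\delta\in(0,1/8)$, and put
$$
a=2^{-j},\qquad u=a^\delta,\qquad\beta=\delta/2,\qquad n=\lfloor1/(12u)\rfloor,\qquad t_i=1/4+3iu\quad(0\le i<n).
$$
Each process $u^{-H}(X(t_i+u\,\cdot)-X(t_i))$ has the law of $X$. We apply Lemma~\ref{lem:peak} to it at the scale $a/u$. By Markov's inequality, outside a rare event the conclusion holds for at least $n/2$ indices $i$, which we call good. Each good index gives a point $x_i\in[t_i,t_i+2u]$ such that
\begin{equation}\label{eq:good}
|W(a',x')|\ge a^{h+\beta+\delta H}\qquad\text{whenever}\qquad|a'-a|+|x'-x_i|\le a^{1+\beta}.
\end{equation}
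These points lie in $[1/4,1/2]$ and are $u$-separated.

Fix such a path. Let $v$ and $b$ be independent and uniform on $[0,1]$ and on $[2^j,2^j+2^{j/2}]$ respectively. Let $Q$ be the number of good indices $i$ for which $\mathrm{dist}(bx_i-v,\Z)\le a^\beta/2$. Each of these events has probability $a^\beta$. Given $b$, the probability that two of them occur is a $1$-periodic function of $b(x_i-x_{i'})$, with values in $[0,1]$ and mean $a^{2\beta}$. Its argument is uniform on an interval of length at least $2^{j/2}u$. The covariance of the two events is thus at most $a^{1/2-\delta}$. Chebyshev's inequality gives
$$
\PR(Q=0\mid X)\le C\big(n^{-1}a^{-\beta}+a^{1/2-\delta-2\beta}\big)\le Ca^{\delta/2}.
$$
We have $|1/b-a|\le a^{3/2}$. So, if $Q>0$ and $j$ is large, (\ref{eq:good}) implies
$$
\max_{0\le k<2^j}\big|W\big(1/b,(v+k)/b\big)\big|\ge a^{h+\beta+\delta H}.
$$
For fixed $b$ and $v$, self-similarity and stationarity show that the left-hand side has the law of $(2^j/b)^HD_j$, which is at most $D_j$. Hence the event $\{D_j<a^{h+\beta+\delta H}\}$ is rare. Since $\delta$ is arbitrary, this proves convergence in probability. Under the stronger assumption, rare events have probability $O(j^{-2})$, and the Borel--Cantelli lemma gives almost sure convergence. $\Box$

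\begin{proof}[Proof of Corollary~\ref{cor}]
We check (\ref{eq:hyp}) for $h=H-1/\al$, with a polynomial rate. For $p\in(1/H,\al)$ we have $\E|X(t)-X(t')|^p=C|t-t'|^{pH}$. By Kolmogorov's criterion, the H\"older norms of $X$ of order less than $H-1/p$ have a finite $p$-th moment. Thus $\PR(\omega(r)>r^{h-\eps})=O(r^c)$.

Let $Y=(X(k+1)-X(k))_{0\le k<n}$. The L\'evy measure of $Y$ gives to the set $\{|y|_\infty>x\}$ the mass
$$
cx^{-\al}\iint\max_{0\le k<n}|G(v,k+1-s)-G(v,k-s)|^\al\mu(dv)\,ds\ge cnx^{-\al}.
$$
To get the inequality, choose a unit interval $J$ such that the integral of the term $k=0$ over $s\in J$ is positive, and keep only the $k$-th term on $k+J$. For $x=n^{1/\al-\eps}$, the L\'evy--It\^o decomposition of $Y$ thus contains a Poisson number $P$ of jumps of norm greater than $x$, with $\E P\ge cn^{\al\eps}$. By symmetry these jumps carry independent uniform signs.

Kleitman's theorem \cite{Kle} states that, in any normed space, a randomly signed sum of $P$ vectors of norm greater than $x$ lies in a given ball of radius $x$ with probability at most $2^{-P}\binom P{\lfloor P/2\rfloor}$. Consequently $\PR(|Y|_\infty\le x)\le C\,\E(1+P)^{-1/2}\le Cn^{-\al\eps/2}$. For $n=\lceil1/r\rceil$, the variable $\omega(r)$ dominates a variable with the law of $n^{-H}|Y|_\infty$. So $\PR(\omega(r)<r^{h+2\eps})=O(r^c)$, and Theorem~\ref{th:ss} applies.
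\end{proof}

\subsection{Proof of Theorem~\ref{th:fields}}

Suppose first that $\wh\psi$ vanishes on the line spanned by a unit vector $v$. Let $0<\sigma<s$ and let $V$ be uniform on $[0,2\pi]$. The lacunary series $\sum_{n\ge0}2^{-n\sigma}\cos(2^n(v\cdot x+V))$ is a continuous stationary field, and all its wavelet coefficients vanish. Its Littlewood--Paley blocks have local $L^p$ norms comparable to $2^{-n\sigma}$, so it is not locally in $B^s_{p,q}$. The condition is therefore necessary.

Assume now that the condition holds. Let $\varphi$ be a real Schwartz function with $\wh\varphi(\xi)=1$ for $|\xi|\le1$ and $\wh\varphi(\xi)=0$ for $|\xi|\ge2$. Let $P_j$ be the Fourier multiplier $\wh\varphi(2^{-j}\xi)$, and let $\Delta_j=P_{j+1}-P_j$. We localize by means of the weight $w(x)=(1+|x|^2)^{-M}$, where $M$ is a large integer, and we put $\|u\|_w=\|wu\|_2$. For $f\in L^2(\R^m)$ and $\tau$ uniform on $[0,1]^m$, we now set
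$$
W_l=T^\psi_{2^{-l}}f,\qquad\sigma_l^2=2^{-lm}\sum_{k\in\Z^m}(wW_l)(x_{l,k})^2,\qquad S_j^2=\sum_{l\ge j}\sigma_l^2,\qquad K_j^2=\E S_j^2=\sum_{l\ge j}\|W_l\|_w^2.
$$

\begin{Lem}\label{lem:fields}
There are $C,\gamma>0$, independent of $f$, such that $\PR(S_0<\eps\|f-P_0f\|_w)\le C\eps^\gamma$ for all $\eps>0$.
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{lem:fields}]
Let $\Psi(\xi)=\wh\psi(-\xi)$, an entire function. We claim that, for each $\chi\in C_c^\infty(\R^m)$, there is a finite expansion
\begin{equation}\label{eq:div}
\chi(\xi)\Psi(\xi)=\sum_{i\ge1}a_i(\xi)\Psi(2^{-i}\xi),\qquad a_i\in C_c^\infty(\R^m),
\end{equation}
and that $\chi$ itself has such an expansion when it vanishes near $0$. By a partition of unity, the claim is local. Near a point $\xi\ne0$ it is clear, since our assumption and analyticity give $\Psi(2^{-i}\xi)\ne0$ for large $i$. At the origin, let $\mathcal J_n$ be the ideal of analytic germs generated by the functions $\Psi(2^i\cdot)$, $i\le n$. The ring of germs is Noetherian, so $\mathcal J_n=\mathcal J_{n-1}$ for some $n$. A dilation gives $\mathcal J_0=\mathcal J_{-1}$, which proves the claim.

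We shall use two estimates:
\begin{equation}\label{eq:two}
\sum_{l\ge0}\|T^\psi_{2^{-l}}u\|_w^2\le C\|u\|_w^2,\qquad\|T^\eta_{2^{-l}}W_l\|_w\le C_\eta\,\E\sigma_l\le C_\eta\|W_l\|_w,
\end{equation}
where $\eta$ is any Schwartz function. Without the weight, the first one follows from (\ref{eq:sq}), whose proof is valid in $\R^m$. The weight can be inserted because the values of $T^\psi_{2^{-l}}u$ on a unit cube involve only the values of $u$ on the neighbouring cubes. The second one follows from the averaging identity in (\ref{eq:av}), Minkowski's inequality, and the bound $w(x)\le Cw(y)(1+2^l|x-y|)^{2M}$.

The claim, applied to the symbol of $\Delta_0$, and (\ref{eq:two}) give $\|\Delta_lf\|_w\le C\sum_{i=1}^n\E\sigma_{l+i}$ for a fixed $n$. The norm $\|u\|_w$ is the Sobolev norm of order $-2M$ of $\wh u$. Hence functions with spectra in the successive dyadic annuli are almost orthogonal for this norm. Using Minkowski's inequality again, we get
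\begin{equation}\label{eq:high}
\|f-P_jf\|_w\le C\Big(\sum_{l\ge j}(\E\sigma_l)^2\Big)^{1/2}\le C\,\E S_j\le CK_j.
\end{equation}
We can now check the assumptions of Lemma~\ref{lem:ren}. We may suppose $K_0>0$. By (\ref{eq:two}), $K_0<\infty$, so $K_j\to0$. Write
$$
W_l=P_nW_l+T^\psi_{2^{-l}}(f-P_nf).
$$
By (\ref{eq:two}) and (\ref{eq:high}), the norms $\|\cdot\|_w$ of the last terms form a sequence in $l$ of $\ell^2$ norm at most $C\,\E S_n$. We use three choices of $n$.
\begin{itemize}
\item Take $n=j$. For $l\ge j$ we have $P_j=P_jP_{l+1}$, so (\ref{eq:two}) gives $\|P_jW_l\|_w\le C\,\E\sigma_l$. Therefore $K_j\le C\,\E S_j$, which proves (\ref{eq:mom}).
\item Take $n=j+1$. By (\ref{eq:div}) and (\ref{eq:two}), $\|P_{j+1}W_j\|_w\le CK_{j+1}$. Therefore $K_j\le AK_{j+1}$ for a constant $A\ge2$.
\item Take $n=L-k$, with $0\le k\le L$. The gradient of $wP_nW_l$ has $L^2$ norm at most $C2^n\|W_l\|_w$. The left-hand side of (\ref{eq:cont}) is therefore at most $C(2^{-k}K_j+A^kK_L)$. Let $k$ be the integer part of $\log(K_j/K_L)/\log(2A)$. We obtain (\ref{eq:cont}) with $\theta=\log2/\log(2A)$.
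\end{itemize}
Lemma~\ref{lem:ren}, with a larger $A$ if necessary, and (\ref{eq:high}) complete the proof.
\end{proof}

The implication from left to right in (\ref{eq:equiv}) is proved as in dimension one. For the converse, fix $f\in L^2_{\mathrm{loc}}(\R^m)$ and a cube $J'$ with rational vertices. Suppose that $b^\tau(J')<\infty$ with positive probability. By Remark~\ref{rem:tr}, it suffices to show that $f$ is locally in $B^s_{p,q}$ in the interior of $J'$. We may replace $f$ by $f\mathbf 1_{J'}$. For a dyadic cube $Q$ with side $2^{-j}\le1$ and corner $x_Q$, put
$$
e_Q^2=\frac1{|Q|}\int_Q|f-P_jf|^2,\qquad
\Lambda_Q^2=\sum_{l\ge j}2^{(j-l)m}\sum_kw\big(2^j(x_{l,k}-x_Q)\big)^2|d^\tau_{l,k}(f)|^2.
$$
After rescaling, Lemma~\ref{lem:fields} gives $\PR(\Lambda_Q<\eps e_Q)\le C\eps^\gamma$.

Let $J$ be a compact cube in the interior of $J'$. We define $\|\cdot\|_J$ as before, now over the dyadic cubes $Q\subseteq J$ and with the factor $2^{-jm}$. By (\ref{eq:sq}), the sum $\sum_{l\ge0}\sum_k2^{-lm}|d^\tau_{l,k}(f)|^2$ is almost surely finite. Hence the coefficients whose cubes are not contained in $J'$ contribute $O(2^{j(m/2-2M)})$ to $\Lambda_Q$, uniformly in $Q\subseteq J$. This has finite norm $\|\cdot\|_J$ when $M$ is large. We group the other coefficients according to the dyadic cube of side $2^{-j}$ which contains $x_{l,k}$. For large $M$, convolution with $(w(k))_{k\in\Z^m}$ is bounded on $\ell^p$. The proof of (\ref{eq:hardy}) then bounds their contribution by $Cb^\tau(J')$. Thus $\|\Lambda_Q\|_J<\infty$ with positive probability, and two applications of Lemma~\ref{lem:agg} give $\|e_Q\|_J<\infty$.

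Finally, $\Delta_{j+1}f=\Delta_{j+1}(f-P_jf)$. For each multi-index $\beta$ we thus have
$$
2^{-j|\beta|}\sup_{3Q}|\partial^\beta\Delta_{j+1}f|\le C_\beta\sum_{|Q'|=|Q|}w\big(2^j(x_Q-x_{Q'})\big)\,e_{Q'}.
$$
When $Q$ stays in a compact subset of the interior of $J$, the cubes $Q'\not\subseteq J$ are again negligible, because $e_{Q'}\le C_f2^{jm/2}$. Let $\chi$ be smooth with support in the interior of $J$. Cutting each $\chi\Delta_{j+1}f$ by a smooth partition of unity at the scale $2^{-j}$ gives a smooth atomic decomposition of $\chi(f-P_1f)$, whose coefficients have finite Besov norm. The atoms need no vanishing moments, since $s>m(1/p-1)_+$. By \cite{FJ}, $\chi f\in B^s_{p,q}$. $\Box$

\subsection{Proof of Proposition~\ref{prop:ex}}

Let $\lambda$ be the law of a number in $[0,1]$ whose binary expansion is made of independent blocks $01$ and $10$, each with probability $1/2$. Let $f$ be a primitive of the $1$-periodic extension of $\lambda$. A cylinder of length $4^{-n}$ has mass $0$ or $2^{-n}$. Hence the modulus of continuity of $f$ on any unit interval is comparable to $r^{1/2}$. Let $V$ be uniform on $[0,1]$. The process $X(t)=f(t+V)-f(V)$ has stationary increments.

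The points $x$ of the support of $\lambda$ have no three consecutive zero digits. So the fractional part of $2^lx$ is at least $1/8$ for all $l\ge0$. Suppose that the fractional part of $2^lV$ is less than $1/16$. Then $f$ is constant on each interval $V+2^{-l}[k,k+1/16]$, and all the coefficients of $X$ at the scale $l$ vanish. The value $V=0$ gives Part (i).

On the event $\{V<2^{-n-4}\}$, the coefficients at the scales $0,\dots,n$ vanish. So does $d_{-1,0}$, because $\lambda$ is carried by $[1/3,2/3]$. Since $|d_{l,k}|\le C2^{-l/2}$, we have $\Lambda_2(X,[-1,2])\le C2^{-n/2}$ on this event. On the other hand, $\osc_2(X,[0,1])$ is a positive continuous function of $V$, so it is bounded from below. This proves the lower bound $c\eps^2$.

For $j=i^2$, consider the event that the digits of $V$ with ranks $j+1,\dots,j+\lfloor\frac12\log_2j\rfloor+4$ are all zero. Its probability is at least $1/(16i)$, and these events are independent for large $i$. By the second Borel--Cantelli lemma, infinitely many of them occur almost surely. This proves the last assertion. $\Box$

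\end{document}
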